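# A UNIVERSAL LÉVY INTERPOLATION FOR OPTIMAL LEARNING UNDER MOMENT GENERATING FUNCTION BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the guarantees of optimal learning policies can be transferred from a parametric model to all rewards with the same mean and no larger conditional moment generating function, even if an adversary chooses their distributions. The nominal model may be Gaussian with known variance, exponential, Poisson with mean bounded away from zero, or any one-parameter natural exponential family with mean in a known compact interval. Without knowing the mean, an online procedure turns $n+O_\varepsilon(n^{5/6})$ rewards into $n$ virtual rewards. Every event concerning the infinite virtual sequence is then at most $1+\varepsilon$ times as likely as in the nominal model. For fixed $n$, the overhead is $\sqrt n$ up to logarithmic factors, and $\sqrt n$ is necessary in the Gaussian case. For i.i.d. sub-Gaussian rewards with a known constant, we also construct an exact Brownian motion with the same drift, at asymptotic rate one almost surely. Such exactness forces an infinite worst-case expected delay, and is impossible without identical distributions.

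## 1 INTRODUCTION

In optimal learning, a decision-maker samples sequentially from several alternatives whose mean rewards are unknown. In ranking and selection (R&S), the goal is to choose a good alternative when sampling ends. In the multi-armed bandit problem (Gittins et al. 2011), the rewards collected along the way are what matters.

The sharpest results for both problems assume that the reward distribution is known up to its mean. Gaussian rewards can be interpolated by a Brownian motion, which is the basis for Gittins index approximations (Brezzi and Lai 2002; Chick and Gans 2009) and tight selection guarantees (Frazier 2014). Ding and Ryzhov (2013, 2016) observed that the Brownian connection is lost for other rewards, and interpolated Poisson and exponential rewards by conditional Lévy processes instead. Each interpolation serves one parametric family, to which actual demands or simulation outputs will rarely belong. This raises the question of whether rewards of unknown form have a Lévy interpolation, and whether the decision-maker can construct it from data.

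There are several partial answers. Functional central limit theorems make Gaussian selection procedures asymptotically valid (Kim and Nelson 2006). Their errors are additive, so they do not control the rare events that determine long-run regret or very small error probabilities. Individual policies can be analyzed outside their nominal model (Garivier and Cappé 2011), and Liu et al. (2022) bound the regret of Gaussian agents in Bernoulli bandits. A reward in $[0,1]$ can be replaced by a coin toss with the same mean (Agrawal and Goyal 2012). That device transfers every Bernoulli policy, but relies on the two-point support of the nominal model.

Related reductions appear in other fields. Shomorony and Avestimehr (2013) use the central limit theorem to show that Gaussian noise is the worst additive noise in communication networks. Lou et al. (2024) transform specified parametric models into others, with small total variation error. Li and Liu (2026) bound the cost of reproducing one given experiment from another by ratios of Kullback-Leibler divergences. The closest probabilistic result is that of Bobkov and Götze (2025), who determine when the density of a normalized i.i.d. sum is at most $1+o(1)$ times the Gaussian density. This requires the variance to equal the sub-Gaussian constant. Our rewards may be discrete and dependent, with unknown and changing variances.

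In this paper, we assume only that the conditional moment generating function of each reward is at most that of the nominal distribution with the same mean. For the models in Assumption 1 below, we construct virtual rewards whose joint law is at most $1+\varepsilon$ times the nominal law, with a vanishing fraction of extra samples (Theorems 1 and 2). Any policy can be run on them, and keeps its error probabilities and expected losses up to the factor $1+\varepsilon$ (Theorem 3). Thus the nominal model is asymptotically least favorable for all of these learning problems at once. In particular, the gamma-exponential Gittins policy becomes worst-case optimal over a nonparametric class, up to a factor $1+\varepsilon$ and an additive constant in regret. For i.i.d. sub-Gaussian rewards with a known constant, we remove $\varepsilon$ altogether at the price of a random delay (Theorem 4). To our knowledge, no reduction of either kind was previously known for sub-Gaussian rewards.

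## 2 OPTIMAL LEARNING BEYOND THE NOMINAL MODEL

Section 2.1 lists the nominal models and the estimates we need for them. Section 2.2 describes the rewards that the decision-maker actually observes.

### 2.1 Nominal Models

Let $Q_m(dy)=e^{\theta(m)y-\psi(\theta(m))}Q(dy)$ be a nondegenerate natural exponential family on $\mathbb R$, indexed by its mean $m$, with $\theta(m)$ in the interior of the natural parameter space. Write $V(m)$ for the variance of $Q_m$, and $K(z,m)$ for the Kullback-Leibler divergence $\mathrm{KL}(Q_z\|Q_m)$. The true mean $\mu$ lies in a known interval $I$.

**Assumption 1** One of the following holds:

- (a) The family is Gaussian with known variance, and $I=\mathbb R$.
- (b) The family is gamma with known shape (for example, exponential), and $I=(0,\infty)$.
- (c) The family is Poisson, and $I=[\mu_0,\infty)$ with $\mu_0>0$.
- (d) The family is arbitrary, and $I$ is a compact interval of its means.

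Set $I'=I$ in cases (a) and (b), and $I'=[\mu_0/2,\infty)$ in case (c). In case (d), let $I'$ be a compact interval of means with $I$ in its interior. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the family and $I$. They may change from line to line.

In every case, $I'$ contains $\mu\pm c\sqrt{V(\mu)}$ for all $\mu\in I$. Also, the standardized cumulant generating functions

$$\Lambda_m(r)=\log\int e^{r(y-m)/\sqrt{V(m)}}\,Q_m(dy),\qquad m\in I',$$

are uniformly bounded on a fixed neighborhood of zero. Hence their derivatives of each order are uniformly bounded on a smaller neighborhood. Suppose that $m\in I'$ and $z=m+d\sqrt{V(m)}$ with $|d|\le c$. Then $z$ is a mean of the family, and Taylor's formula gives

$$\frac{V(z)}{V(m)}=1+O(|d|),\qquad K(z,m)=\frac{d^2}{2}+O(|d|^3),\qquad \Lambda_z(r)\ge c\min(r^2,|r|). \tag{1}$$

The last bound extends from small $r$ to all $r$ by convexity.

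Let $Q_m^{*n}$ be the law of the sum of $n$ nominal rewards. For means $z,m,\mu$ of the family,

$$\frac{dQ_m^{*n}}{dQ_\mu^{*n}}(nz)=e^{nK(z,\mu)-nK(z,m)}. \tag{2}$$

By sufficiency, the conditional law of the $n$ rewards given their sum does not depend on the mean. We call it the *bridge*. If the family is infinitely divisible, the same is true of the whole path of the associated Lévy process on $[0,n]$.

### 2.2 Sub-$Q$ Rewards

Rewards $W_1,W_2,\dots$, adapted to a filtration $(\mathscr F_t)$, are *sub-$Q$ with mean $\mu$* if

$$\mathbb E\left(e^{rW_t}\mid\mathscr F_{t-1}\right)\le\int e^{ry}\,Q_\mu(dy)\qquad\text{for all } t\ge1,\ r\in\mathbb R. \tag{3}$$

This forces $\mathbb E(W_t\mid\mathscr F_{t-1})=\mu$. The conditional distributions may otherwise depend on the past in any way.

For the Gaussian family, (3) is the usual conditional sub-Gaussian assumption. For the Poisson family, it covers sums of independent $[0,1]$-valued variables, such as binomial demands. For exponential rewards, it covers all laws that are smaller than the exponential in convex order, including those with increasing failure rate.

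For probability measures, we write $P\le(1+\varepsilon)P'$ if the inequality holds on every event. It then holds for the expectation of every nonnegative function, and the total variation distance is at most $\varepsilon$.

## 3 THE UNIVERSAL INTERPOLATION

We first convert a single batch of rewards, and then join batches to cover an infinite horizon.

### 3.1 Converting One Batch

Suppose that we have $N=n+L$ rewards and wish to produce $n$ virtual rewards. Let $\bar W$ be the sample mean, and let $\hat v=N^{-1}\sum_t(W_t-\bar W)^2$. Let $m$ be the point of $I'$ nearest to $\bar W$. In case (b), letting $r\to-\infty$ in (3) shows that the rewards are almost surely positive, so $m=\bar W$.

The sample mean may be less variable than the nominal model requires. We measure the missing variance by

$$w=\frac{L}{2N}+\frac nN\left(1-\frac{\hat v}{V(m)}\right)^+\in\left[\frac L{2N},1\right].$$

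Adding Gaussian noise of this variance could make the tails too heavy, because a law with small variance can still attain equality in (3) at some $r\ne0$. We therefore truncate the noise. Let $\phi_w$ be the $\mathcal N(0,w)$ density, and put $u=(y-nm)/\sqrt{nV(m)}$. We draw a virtual sum $y$ from the probability measure proportional to

$$\frac{\phi_w(u)}{\phi_1(u)}\,\mathbf 1\{u^2\le w\log n\}\,Q_m^{*n}(dy), \tag{4}$$

and split it into $Y_1,\dots,Y_n$ using the bridge. In the Gaussian case, $y$ is simply $n\bar W$ plus truncated Gaussian noise.

**Theorem 1** Under Assumption 1, there are constants $n_0$ and $C$ with the following property. Let $n\ge n_0$ and $\sqrt n\log^{3/2}n\le L\le n^{3/4}$. For all sub-$Q$ rewards with mean $\mu\in I$,

$$\operatorname{Law}(Y_1,\dots,Y_n)\le\left(1+\frac{C\sqrt n\log^{3/2}n}{L}\right)Q_\mu^{\otimes n}.$$

Thus, for fixed $\varepsilon\in(0,1)$ and large $n$, the factor $1+\varepsilon$ costs $O(\varepsilon^{-1}\sqrt n\log^{3/2}n)$ extra samples.

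### 3.2 Proof of Theorem 1

We use Cramér's change of measure for martingales, as in Grama and Haeusler (2000), and Lindeberg's replacement argument, as in Bolthausen (1982). The additional ingredient is Step 3. It shows that the slack in (3) pays for the added noise, apart from a remainder that about $\sqrt n$ extra samples can absorb.

Throughout, $n$ is sufficiently large, and

$$\ell=\log n,\qquad \rho=\sqrt{n\ell},\qquad \eta=\ell\rho/L\le1.$$

Each of $L^{-1/2}$, $L/n$, $\sqrt n/L$ and $\ell^{3/2}/\sqrt n$ is at most $\eta$. It suffices to show that the virtual sum has density at most $1+C\eta$ with respect to $Q_\mu^{*n}$.

**Step 1: the density.** The weight multiplying $Q_m^{*n}$ in (4) is unimodal in $u$, with maximum $w^{-1/2}$. Its total variation is therefore at most $2w^{-1/2}$. By the Berry-Esseen theorem, the mass of (4) is

$$\mathbb P\left(|\mathcal N(0,1)|\le\sqrt\ell\right)+O\left((nw)^{-1/2}\right)=1+O(L^{-1/2}).$$

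Fix $y=nz$. Then $u=\sqrt n(z-m)/\sqrt{V(m)}$ is a function of the rewards. Let $A=\{u^2\le w\ell\}$. We may assume that $A$ is nonempty, so that (1) applies at $z$. On $A$,

$$|m-z|\le2\sqrt{\ell V(z)/n},\qquad nK(z,m)=u^2/2+O(\eta). \tag{5}$$

Write $K=K(z,\mu)$. By (2), the density at $y$ is at most $(1+C\eta)R$, where

$$R=e^{nK}\,\mathbb E\left[w^{-1/2}e^{-u^2/(2w)}\mathbf 1_A\right].$$

We must prove that $R\le1+C\eta$.

An affine change of the rewards and the family allows us to assume $\mu=0$, $V(0)=1$ and $\theta(0)=0$. Put $\Lambda=\Lambda_0$ and $s=\theta(z)$. Choose a small constant $z_1$ so that $[-2z_1,2z_1]$ is interior to $I'$ and, for $|z|\le z_1$,

$$K\ge0.45s^2,\qquad 0.9\le V(z)\le1.1. \tag{6}$$

**Step 2: large deviations.** Suppose that $|z|>z_1$, so that $K\ge c$. Since $K=\Lambda_z(-s\sqrt{V(z)})$, the last bound in (1) gives $|s|\sqrt{V(z)}\le CK$. The function $K(\cdot,0)$ is convex, with slope $s$ at $z$. Hence (5) implies that, on $A$,

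$$K(m,0)\ge K\left(1-C\sqrt{\ell/n}\right).$$

The point $m$ lies between $0$ and $\bar W$. By (3), Chernoff's bound gives $\mathbb P(K(m,0)\ge a)\le2e^{-Na}$ for $a>0$. Therefore,

$$R\le2\sqrt{2N/L}\;e^{-(L-C\rho)K}\le1.$$

From now on, $|z|\le z_1$. By (5), we then have $m=\bar W$ on $A$.

**Step 3: the slack in (3).** Using regular conditional distributions, define

$$\psi_t(r)=\log\mathbb E(e^{rW_t}\mid\mathscr F_{t-1}),\qquad g_t=\Lambda-\psi_t\ge0.$$

Since $0\le\psi_t\le\Lambda$, the first four derivatives of $g_t$ are uniformly bounded on a fixed interval $[-r_0,r_0]$. We take $z_1$ small enough that $|s|\le r_0/2$. Because $g_t(0)=g_t'(0)=0$,

$$g_t(r)=r^2h_t(r),\qquad h_t(r)=\int_0^1(1-a)g_t''(ar)\,da.$$

The function $h_t$ is nonnegative, and $h_t,h_t',h_t''$ are bounded. In the inequality

$$0\le h_t(s+a)\le h_t(s)+ah_t'(s)+Ca^2,$$

take $a=\pm c\sqrt{h_t(s)}$. This gives the bound $|h_t'(s)|\le C\sqrt{h_t(s)}$ of Glaeser (1963), which is immediate when $h_t(s)=0$.

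Let $H=\sum_th_t(s)$. Let $G_0,G_1,G_2$ be the sums of $g_t(s),g_t'(s),g_t''(s)$ over $t\le N$. The Cauchy-Schwarz inequality yields

$$G_0=s^2H,\qquad G_1=2sH+O\left(|s|\sqrt{NG_0}\right),\qquad G_2=2H+O\left(\sqrt{NG_0}+Ns^2\right). \tag{7}$$

Completing squares also gives

$$G_2\le3H+CNs^2,\qquad g_t''(s)\ge-Cs^2. \tag{8}$$

Now define $d\tilde{\mathbb P}/d\mathbb P=\exp\sum_{t\le N}(sW_t-\psi_t(s))$. Under $\tilde{\mathbb P}$, the reward $W_t$ has conditional mean $z-g_t'(s)$ and conditional variance $V(z)-g_t''(s)$. It also has a uniformly bounded conditional exponential moment. With $\xi=N(\bar W-z)$, we obtain $R=\tilde{\mathbb E}J$, where

$$J=e^{-LK-s\xi-G_0}\,w^{-1/2}e^{-u^2/(2w)}\mathbf 1_A.$$

Put $D=N^2V(m)w/n$. On $A$, we have $u^2/w=\xi^2/D\le\ell$. Also put

$$L_0=\frac{NV(z)L}{2n}\in[0.45L,0.6L],\qquad U=\sum_{t\le N}\left\{\tilde{\mathbb E}\left[(W_t-z)^2\mid\mathscr F_{t-1}\right]-(W_t-z)^2\right\}.$$

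Then

$$N\hat v=NV(z)-G_2+\sum_tg_t'(s)^2-U-\xi^2/N.$$

Here $g_t'(s)=O(|s|)$. On $A$, we have $\xi^2/N=O(\ell)$ and $NV(m)=NV(z)+O(\rho)$. It follows that, on $A$,

$$D=L_0+(G_2+U)^++O(Ns^2+\rho). \tag{9}$$

**Step 4: moderate deviations.** By (8) and (9), $D\le L+3H+U^++CNs^2$ on $A$. Consequently,

$$\begin{aligned}|s\xi|&\le\sqrt{\ell Ls^2}+\sqrt{3\ell G_0}+\sqrt{\ell s^2U^+}+C\rho s^2\\&\le\frac{Ls^2}{4}+\frac{G_0}2+4\ell+\frac{U^+}{\sqrt n}.\end{aligned}$$

The four terms in the first line were bounded by $Ls^2/10+2.5\ell$, by $G_0/2+1.5\ell$, by $Ls^2/10+2.5\ell U^+/L$, and by $Ls^2/20$, respectively. Using (6) and $w^{-1/2}\le n$, we get

$$J\le n^5\exp\left(-\frac{Ls^2}5-\frac{G_0}2+\frac{U^+}{\sqrt n}\right). \tag{10}$$

We need two estimates for $U$. First, $e^{-a}\le1-a+a^2/2$ for $a\ge0$. Applying this conditionally to each $(W_t-z)^2$ gives $\tilde{\mathbb E}e^{\lambda U}\le e^{CN\lambda^2}$ for $\lambda\ge0$. Hence $\tilde{\mathbb E}e^{2U^+/\sqrt n}\le C$.

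Second, there is a constant $C_1$ such that $\tilde{\mathbb P}(|U|>C_1\rho)\le n^{-14}$. To see this, truncate each $(W_t-z)^2$ at $\ell^3$. Both the conditional probability of truncation and the change in conditional mean are $O(e^{-c\ell^{3/2}})$. By Freedman (1975), a martingale starting at zero, with increments bounded by $b$ and predictable variation at most $v$, exceeds $a$ in absolute value with probability at most $2e^{-a^2/(2v+2ab)}$. Apply this with $b=\ell^3$, $v=CN$ and $a=C_1\rho/2$.

If $Ls^2\ge35\ell$, then (10) gives $R\le Cn^{-2}$, and we are done. Suppose that $Ls^2<35\ell$. By (10) and the Cauchy-Schwarz inequality, the complement of

$$B=\{G_0\le14\ell,\ |U|\le C_1\rho\}$$

contributes at most $Cn^{-2}$ to $R$.

**Step 5: the central range.** Now $Ns^2=O(\rho)$. Let $S_t=\sum_{i\le t}(W_i-z+g_i'(s))$. This is a $\tilde{\mathbb P}$-martingale, and $\xi=S_N-G_1$. Define the predictable process

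$$D_t=L_0+NV(z)-\langle S\rangle_t=L_0+(N-t)V(z)+\sum_{i\le t}g_i''(s).$$

By (8), $D_t\ge c(L+N-t)$ everywhere. On $A\cap B$, equations (7) and (9) give

$$D=L_0+2H+O(\rho)=D_N+O(\rho),\qquad \xi+sD=S_N+sL_0+O(|s|\rho). \tag{11}$$

Completing the square in the definition of $J$, we find that on this event

$$J=\sqrt{2\pi N^2V(m)/n}\;\,e^{s^2D/2-G_0-LK}\,\phi_D(\xi+sD).$$

By (6) and (11), the exponent is at most $s^2(0.3L+O(\rho)-0.45L)\le0$.

Next, $\xi^2\le\ell D$ and $s^2D=O(\ell)$, so $(\xi+sD)/\sqrt D=O(\sqrt\ell)$. By (11), this ratio differs from $(S_N+sL_0)/\sqrt{D_N}$ by $O(\sqrt\ell\,\rho/L)$. Their squares therefore differ by $O(\eta)$. Since also $D/D_N=1+O(\rho/L)$,

$$J\mathbf 1_B\le(1+C\eta)\sqrt{2\pi NV(z)}\;\phi_{D_N}(S_N+sL_0). \tag{12}$$

It remains to take expectations. Condition on $\mathscr F_{t-1}$, and replace $S_t-S_{t-1}$ by a centered Gaussian with the same variance. This turns the conditional expectation of $\phi_{D_t}(S_t+sL_0)$ into $\phi_{D_{t-1}}(S_{t-1}+sL_0)$. The first two moments agree and the third absolute moments are bounded, so the error is at most $C\|\phi_{D_t}'''\|_\infty\le CD_t^{-2}$. Summing over $t$,

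$$\tilde{\mathbb E}\,\phi_{D_N}(S_N+sL_0)\le\phi_{D_0}(0)+C\sum_{t\le N}(L+N-t)^{-2}\le\frac1{\sqrt{2\pi NV(z)}}+\frac CL.$$

Together with (12) and Step 4, this proves that $R\le1+C\eta$. ∎

### 3.3 The Infinite Horizon

We apply (4) to consecutive batches, indexed by $j=j_0,j_0+1,\dots$, with

$$n_j=j^5,\qquad L_j=\lfloor j^{15/4}\rfloor. \tag{13}$$

Let $N_k$ be the number of rewards read before $Y_k$ is available. This number is deterministic.

**Theorem 2** Let Assumption 1 hold, and let $\varepsilon\in(0,1)$. The index $j_0$ can be chosen so that

$$k\le N_k\le k+Ck^{5/6}+C\varepsilon^{-25}\qquad\text{for all }k\ge1$$

and, for all sub-$Q$ rewards with mean $\mu\in I$,

$$\operatorname{Law}(Y_1,Y_2,\dots)\le(1+\varepsilon)\,Q_\mu^{\otimes\infty}.$$

If the family is infinitely divisible, the same bound holds for the interpolated path relative to the nominal Lévy process.

*Proof.* Theorem 1 applies conditionally on everything that precedes batch $j$. It gives a factor $1+\varepsilon_j$, where $\varepsilon_j=Cj^{-5/4}\log^{3/2}j$. Since $\sum_{j\ge j_0}\varepsilon_j\le Cj_0^{-1/5}$, some $j_0=O(\varepsilon^{-5})$ makes $\prod_{j\ge j_0}(1+\varepsilon_j)\le1+\varepsilon$. Successive conditioning proves the bound for events that depend on finitely many batches. The monotone class theorem extends it to all events. Filling in Lévy bridges preserves it.

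If $Y_k$ belongs to batch $j$, then $N_k\le k+n_j+\sum_{i\le j}L_i\le k+2j^5$. Either $j<2j_0$, or $k\ge\sum_{i=j_0}^{j-1}i^5\ge cj^6$. This gives the bound on $N_k$. ∎

## 4 TRANSFERRING OPTIMAL POLICIES

Consider $M$ alternatives with means $\mu_1,\dots,\mu_M\in I$. We call the environment *sub-$Q$* if each reward from alternative $x$ satisfies (3) with mean $\mu_x$, conditionally on all earlier rewards, decisions and randomizations.

Let $\pi$ be any policy for the nominal model, possibly with a stopping rule and a final selection. Its *interpolated version* $\hat\pi$ keeps a buffer of virtual rewards for each alternative, and answers the requests of $\pi$ from these buffers. When the requested buffer is empty, $\hat\pi$ samples that alternative for its next batch in (13) and converts the batch.

Write $\Delta_x=\max_i\mu_i-\mu_x$. The regret up to time $T$ is the expected sum of $\Delta_x$ over the first $T$ samples. We denote it by $\mathrm{Reg}^Q_T$ in the nominal model and by $\mathrm{Reg}_T$ in the actual environment.

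**Theorem 3** Let Assumption 1 hold, and let $\varepsilon\in(0,1)$. There are $j_0$ and $C_0$, depending only on the family, $I$, $M$ and $\varepsilon$, such that the following hold for every policy $\pi$ and every sub-$Q$ environment.

1. Every nonnegative function of the virtual history has expectation at most $1+\varepsilon$ times its expectation under $\pi$ in the nominal model with the same means.
2. When $\pi$ has received $k$ virtual rewards from an alternative, $\hat\pi$ has sampled it between $k$ and $k+C_0k^{5/6}$ times.
3. If $\pi$ takes at least $T$ samples, then $\mathrm{Reg}_T(\hat\pi)\le(1+\varepsilon)\,\mathrm{Reg}^Q_T(\pi)+C_0\sum_x\Delta_x$.

*Proof.* Choose $j_0$ so that $\prod_{j\ge j_0}(1+\varepsilon_j)^M\le1+\varepsilon/3$. Draw the random seed of $\pi$ first, and list the virtual batches in order of creation. The label $(x,j)$ of the next batch is determined by the seed and the earlier batches. By Theorem 1, its conditional law is at most $(1+\varepsilon_j)Q_{\mu_x}^{\otimes n_j}$. No label occurs twice, so the argument of Theorem 2 proves the first claim with factor $1+\varepsilon/3$. The second claim follows from the bound on $N_k$.

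Since $N_k\ge k$, the first $T$ actual samples are taken while serving the first $T$ requests of $\pi$. If $k_x$ of these requests are for $x$, then at most $N_{k_x}$ of those samples come from $x$, where $N_0=0$. After enlarging $C_0$, we have $N_k\le(1+\varepsilon/3)k+C_0$ for all $k$. Apply the first claim to $k_x$, multiply by $\Delta_x$, and sum. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the third claim follows. ∎

In R&S, the first claim applies to the probability of incorrect selection, however small, and to the expected opportunity cost. A budget of $k$ samples becomes $k+O(k^{5/6})$, with the constant depending on $M$ and $\varepsilon$. Thus every fixed-budget error exponent attainable in the nominal model is attainable in all sub-$Q$ environments.

For the discounted bandit, give the means independent integrable priors on $I$. The discounted Bayes regret is the prior expectation of $(1-\gamma)\sum_{T\ge1}\gamma^{T-1}\mathrm{Reg}_T$. Let $\mathcal R(\gamma)$ be its minimum in the nominal model, which the Gittins policy attains. Let $\mathcal R^+(\gamma)$ be the infimum of the values that a policy can guarantee against all sub-$Q$ environments.

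**Corollary 1** Under Assumption 1, for each $\varepsilon\in(0,1)$ there is a constant $C'$, independent of $\gamma$, such that

$$\mathcal R(\gamma)\le\mathcal R^+(\gamma)\le(1+\varepsilon)\mathcal R(\gamma)+C'.$$

The interpolated Gittins policy achieves the upper bound.

*Proof.* The nominal environment is itself sub-$Q$, which gives the lower bound. For the upper bound, average the third claim of Theorem 3 over $T$ and the prior. ∎

In particular, $\mathcal R^+(\gamma)/\mathcal R(\gamma)\to1$ whenever $\mathcal R(\gamma)\to\infty$. The corollary covers the gamma-exponential model of Ding and Ryzhov (2013) with prior shapes greater than one. For Poisson rewards, it requires priors supported away from zero.

## 5 EXACT INTERPOLATION AND LOWER BOUNDS

In this section, *sub-Gaussian* means sub-$Q$ for the family $\mathcal N(\mu,1)$. Any other known constant can be handled by scaling. We write $\phi=\phi_1$, and $\Phi$ for its distribution function.

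### 5.1 An Exact Brownian Motion

When the rewards are i.i.d., the error in Theorem 1 can itself be estimated and corrected. We do so by repeatedly simulating a fraction of what is missing, an idea from the construction of Bernoulli factories (Keane and O'Brien 1994).

**Theorem 4** There is a single randomized procedure that, given i.i.d. rewards from any sub-Gaussian law $F$ with any mean $\mu\in\mathbb R$, produces an exact Brownian motion with drift $\mu$ and unit variance. For all $k\ge1$, the path on $[0,k]$ is available after at most $k+Ck^{5/6}+Z$ rewards, where the random variable $Z$ is almost surely finite and does not depend on $k$.

*Proof.* Fix a batch $j$ from (13), and put $n=n_j$ and $a=\sqrt n\mu$. We will generate a variable with density exactly $\phi(y-a)$.

An *attempt* reads a fixed number $p$ of rewards and forms a subprobability density $q(y)$, bounded uniformly in $y$ and the rewards. It outputs a point according to $q$, and fails with the remaining probability. Call the attempt *admissible* if, for some $\delta>0$ and all $F$ and $y$,

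$$r_F(y):=\phi(y-a)-\mathbb E_Fq(y)\ge\delta\phi(y-a).$$

Take the density of the virtual sum in (4), with the sum divided by $\sqrt n$, and multiply it by $(1+\varepsilon_j)^{-2}$. By the density bound in Section 3.2, this is an admissible attempt. It fails with probability at most $2\varepsilon_j$.

Given any admissible attempt, let $f_F=r_F/\int r_F$. We claim that there is an attempt $q'$, using fresh rewards, such that for all $F$,

$$\mathbb E_Fq'\le\tfrac34f_F,\qquad \int\mathbb E_Fq'\ge\tfrac14. \tag{14}$$

Read $\nu$ fresh groups of $p$ rewards. Let $\bar q$ be the average of $q$ over the groups, and let $\hat a$ be $\sqrt n$ times the overall sample mean. Define

$$\hat r=\left(\phi(\cdot-\hat a)-\bar q\right)^+,\qquad \hat f=\frac{\hat r}{\max(\delta,\int\hat r)}\le\frac1\delta.$$

As $\nu\to\infty$, variance bounds show that $\mathbb E_F|\hat r(y)-r_F(y)|\to0$ uniformly in $F$ and $y$. Since $\hat r\le\phi(\cdot-\hat a)$ and $r_F\le\phi(\cdot-a)$, we also have $\mathbb E_F\int|\hat r-r_F|\to0$ uniformly. Because $\int r_F\ge\delta$, it follows that

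$$\sup_{F,y}\mathbb E_F|\hat f(y)-f_F(y)|\to0. \tag{15}$$

Choose $b>0$ with $2\Phi(-b)\le\delta/4$, and set $q'(y)=\frac12\hat f(y)\mathbf 1\{|y-\hat a|\le b+1\}$. The density $f_F$ puts mass at least $3/4$ within distance $b$ of $a$. Hence $\int\mathbb E_Fq'\ge3/8-o(1)$, uniformly in $F$.

For the pointwise bound, let $d=|y-a|$. If $d\le b+2$, then $f_F(y)\ge\delta\phi(b+2)$, so (15) gives $\mathbb E_Fq'(y)\le\frac34f_F(y)$ for large $\nu$. If $d>b+2$, then $q'(y)>0$ requires $|\hat a-a|\ge d/(b+2)$. Thus, for large $\nu$ and all such $d$,

$$\mathbb E_Fq'(y)\le\frac1\delta\exp\left(-\frac{\nu p\,d^2}{2n(b+2)^2}\right)\le\tfrac34\delta\phi(d)\le\tfrac34f_F(y).$$

This proves (14).

Running $q'$ when $q$ fails gives the attempt $q+(1-\int q)q'$. Its remainder is $r_F-(\int r_F)\mathbb E_Fq'\ge r_F/4$, so it is again admissible. Its failure probability is at most $3/4$ of the previous one. We iterate, reading further rewards only after a failure. The procedure halts almost surely. Its output density integrates to one and is at most $\phi(y-a)$, so the two are equal almost everywhere.

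Successive batches use fresh i.i.d. rewards, so their outputs are independent. We rescale the outputs and join them by Brownian bridges. Since $\sum_j\varepsilon_j<\infty$, the Borel-Cantelli lemma shows that only finitely many first attempts fail. The extra rewards that they require, together with the constant term in Theorem 2, make up $Z$. ∎

### 5.2 What Cannot Be Improved

The random delay and the i.i.d. assumption in Theorem 4 are both essential. The first argument below parallels the Lipschitz condition for Bernoulli factories in Nacu and Peres (2005). The second uses distant atoms in the manner of Bahadur and Savage (1956).

**Proposition 1** Consider a randomized procedure that reads an almost surely finite number of rewards and outputs one exact $\mathcal N(\mu,1)$ variable.

1. If it works for all i.i.d. sub-Gaussian rewards, then it reads infinitely many rewards in expectation when they are identically zero.
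2. It cannot work for all independent sub-Gaussian rewards with a common mean $\mu$.

*Proof.* If $F$ is supported on $[-y,y]$, then $(1-p)\delta_0+pF$ is sub-Gaussian for all small $p$. Indeed, its centered cumulant generating function is at most $p\int(e^{rv}-1-rv)F(dv)$, which is at most $r^2/2$ on $|r|\le4y$ when $p$ is small. For $|r|>4y$, it is at most $2y|r|\le r^2/2$.

For the first claim, let $\tau$ be the number of rewards read on the zero sequence. Run the procedure with the same seed on i.i.d. rewards from $(1-p)\delta_0+p\delta_y$. The two outputs differ with probability at most $p\,\mathbb E\tau$, so $\Phi(py)-1/2\le p\,\mathbb E\tau$. Letting $p\to0$ gives $\mathbb E\tau\ge y/\sqrt{2\pi}$ for every $y>0$.

For the second claim, let $f(w_1,\dots,w_t)$ be the probability of a positive output on the input $w_1,\dots,w_t,1,1,\dots$. Let $F_1,\dots,F_t$ be finitely supported laws with mean one. For small $p$, the integral of $f$ against $\bigotimes_i((1-p)\delta_1+pF_i)$ must equal $\Phi(1)$. This integral is a polynomial in $p$, so the equality also holds at $p=1$.

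Take $F_i=(1-1/y)\delta_0+(1/y)\delta_y$ and let $y\to\infty$. Since $f$ is bounded, $f(0,\dots,0)=\Phi(1)$ for every $t$. But the procedure halts almost surely on the zero sequence, so $f(0,\dots,0)\to1/2$ as $t\to\infty$. This is a contradiction. ∎

Finally, we return to deterministic sample sizes. The next result shows that condition (3) is necessary in any i.i.d. class closed under exponential tilting. It also shows that the overhead in Theorem 1 is optimal up to logarithmic factors in the Gaussian case.

**Proposition 2** Consider randomized maps from $N=N(n)$ rewards to $n$ virtual rewards, and fix $\varepsilon>0$. Say that the maps *work* for a law with mean $\mu\in I$ if, for all large $n$, i.i.d. rewards from this law give an output law at most $(1+\varepsilon)Q_\mu^{\otimes n}$.

1. Suppose that $N/n\to1$, and that the maps work both for $F$, with mean $\mu$, and for its tilt $F_r(dy)\propto e^{ry}F(dy)$. Then $\int e^{ry}F(dy)\le\int e^{ry}Q_\mu(dy)$.
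2. If $Q_\mu=\mathcal N(\mu,1)$, $\varepsilon\le1/20$, and the maps work for all sub-Gaussian laws, then $N\ge n+\sqrt n/10$ for large $n$.

*Proof.* Suppose that the maps work for two equivalent laws with means $\mu$ and $\mu'$, and denote the corresponding probabilities by $\mathbb P$ and $\mathbb P'$. Let $\mathcal A$ be the log-likelihood ratio of the inputs, for the second law against the first. Let $\mathcal B$ be the nominal log-likelihood ratio of the outputs, for $\mu'$ against $\mu$. A change of measure and Markov's inequality give

$$\mathbb P'(\mathcal A\le a,\ \mathcal B\ge b)\le e^a\,\mathbb P(\mathcal B\ge b)\le(1+\varepsilon)e^{a-b}. \tag{16}$$

For the first claim, use $F$ and $F_r$. Under $\mathbb P'$, we have $\mathcal A/n\to\mathrm{KL}(F_r\|F)$ and $\mathcal B/n\to K(\mu',\mu)$ in probability. Thus (16) forces $\mathrm{KL}(F_r\|F)\ge K(\mu',\mu)$. By Jensen's inequality,

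$$\log\int e^{ry}F(dy)=r\mu'-\mathrm{KL}(F_r\|F)\le r\mu'-K(\mu',\mu)\le\log\int e^{ry}Q_\mu(dy).$$

For the second claim, we use the Kearns-Saul inequality, proved in Berend and Kontorovich (2013). It states that a centered Bernoulli$(p)$ variable has cumulant generating function at most $\sigma^2r^2/2$, where $\sigma^2=(1-2p)/(2\log((1-p)/p))$.

Take Bernoulli rewards with $p=0.1$ and $p=0.9$, each divided by their common $\sigma$. Both laws are sub-Gaussian. Their means differ by $\Delta=\sqrt{1.6\log9}<1.88$. Under the second law, the log-likelihood ratio of one reward has mean $\Delta^2/2$ and variance $0.36\log^29<\Delta^2/2$.

By supplying unused rewards, we may assume that $N\ge n$. In (16), set

$$a=N\Delta^2/2+0.9\Delta\sqrt N,\qquad b=n\Delta^2/2+\Delta\sqrt n.$$

By the central limit theorem, the left side is at least $\Phi(-1)-\varepsilon-\Phi(-0.9\sqrt2)-o(1)$, which exceeds $0.005$ for large $n$. Hence $a-b\ge-C$. This gives $(N-n)(\Delta/2+o(1))\ge0.1\sqrt n-C$, and the claim follows since $\Delta/2<0.94$. ∎

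## 6 CONCLUSION

We have shown that, for the models in Assumption 1, a bound on the conditional moment generating function is enough to recover the nominal model, up to a factor $1+\varepsilon$ and a vanishing fraction of the samples. A policy derived for such a model, including the Gittins policy, can therefore be used on all sub-$Q$ rewards without a new analysis. For i.i.d. sub-Gaussian rewards with a known constant, an exact Brownian interpolation is also available.

Several questions remain open. For the infinite horizon, we have only located the optimal Gaussian overhead between orders $k^{1/2}$ and $k^{5/6}$. Our argument does not cover Poisson means near zero, and we have proved exactness only for the Gaussian model. The constants and initial batch sizes are also far from optimized, and practical use would require much smaller ones.
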